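# The worst-case sparsity threshold for strictly unbiased tests in normal linear regression models with fixed design matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests that a block of regression coefficients is zero, in a normal linear model with unknown variance and a fixed design of full row rank. Let $m$ be the residual degrees of freedom under the null hypothesis. Wang and Xu proved that only the constant test is unbiased against unrestricted alternatives. We determine how far this impossibility extends to $s$-sparse alternatives. For every $s>m/2$ there is a design that admits no strictly unbiased test. For $s\ge 3m/4$ there is a design on which every unbiased test has constant power over all $s$-sparse alternatives. The threshold $m/2$ is exact when the number of predictors is unrestricted: for $s\le m/2$, every design admits a randomized test whose power exceeds the level at every $s$-sparse alternative with nonzero signal, and tends to one with the signal to noise ratio. For Lebesgue almost every design, such a test exists up to $s=m-2$. The proofs rest on a necessary and sufficient condition, in terms of harmonic polynomials, for unbiased tests against a cone to have trivial power.

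**Keywords** Fixed design matrix · Harmonic polynomial · High-dimensional test · Sparsity · Unbiasedness

**Mathematics Subject Classification (2020)** 62F03 · 62J05 · 33C55

## 1 Introduction

Suppose that a response $\mathbf y\in\mathbb R^n$ follows the model

$$\mathbf y=\mathbf X_a\boldsymbol\beta_a+\mathbf X_b\boldsymbol\beta_b+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N_n(0,\phi^{-1}\mathbf I_n).\tag{1}$$

The matrices $\mathbf X_a\in\mathbb R^{n\times q}$ and $\mathbf X_b\in\mathbb R^{n\times p}$ are fixed, and $\boldsymbol\theta=(\boldsymbol\beta_a,\boldsymbol\beta_b,\phi)$ is unknown. The question is whether the predictors in $\mathbf X_b$ are needed, so the hypotheses are

$$\mathcal H_0:\boldsymbol\beta_b=0\quad\text{versus}\quad\mathcal H_1:\boldsymbol\beta_b\ne0 .\tag{2}$$

We write $m=n-q$ and assume that $[\mathbf X_a;\mathbf X_b]$ has rank $n$, so that the $F$-test is unavailable.

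Goeman et al. (2006) observed that their score test for (2) is biased. Wang and Xu (2021, Theorem 1) showed that bias is unavoidable: a level $\alpha$ test that is not almost everywhere equal to $\alpha$ has power below $\alpha$ at alternatives with arbitrarily large signal to noise ratio. Their proof places the mean of $\mathbf y$ at a density point of a set where the test is below $\alpha$, and so it needs the mean to range over all of $\mathbb R^n$. It does not apply when $\boldsymbol\beta_b$ is $s$-sparse, that is, has at most $s$ nonzero entries, with $s<m$.

Sparse alternatives have mostly been studied through minimax separation. Ingster et al. (2010) and Arias-Castro et al. (2011) found detection boundaries. Baraud et al. (2003) combined $F$-tests over submodels. Verzelen (2012) obtained separation rates for worst-case fixed designs with unknown variance, and showed that they blow up when $s\log(p/s)$ is large compared with $n$. These results describe how strong a signal must be for high power. They do not decide whether the power can be kept above the level at all sparse alternatives.

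Several related results come from other settings. For multinomial models, McCormack (2025) reduced the existence of unbiased tests to the existence of separating polynomials. In integral geometry, a cone fails to be a uniqueness set for spherical means exactly when a nonzero homogeneous harmonic polynomial vanishes on it (Agranovsky et al. 1999; see also Agranovsky and Quinto 1996). Our Theorem 1 is a one-sided analogue of this fact and borrows its device of extracting a lowest-order harmonic term. It leads to the question of where a harmonic polynomial can be positive. Kow et al. (2023) treated the corresponding question for Helmholtz solutions by Runge approximation. Here the polynomial must be homogeneous, and our construction is mainly algebraic.

We make three contributions. First, we characterize the cones of alternatives against which unbiased tests have trivial power. As a consequence, the bias found by Wang and Xu occurs at every prescribed signal to noise ratio. Second, we prove nonexistence theorems under sparsity. On explicit designs, no test is strictly unbiased when $s>m/2$, all unbiased tests have trivial power when $s\ge3m/4$, and only the constant test is unbiased when $s=m-1\ge2$. Third, we construct strictly unbiased tests for every design when $s\le m/2$, and for almost every design when $s\le m-2$. The last two contributions give our main result, the exact threshold in Corollary 1. All results hold in finite samples.

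Section 2 contains the criterion and the nonexistence theorems. Section 3 constructs the test and gives its level and power. Section 4 concludes. All proofs are in the Appendix.

## 2 Nonexistence of unbiased tests

The following assumption is in force throughout.

**Assumption 1** *Model (1) holds with $q<n$, $\operatorname{Rank}(\mathbf X_a)=q$ and $\operatorname{Rank}([\mathbf X_a;\mathbf X_b])=n$. The level $\alpha$ lies in $(0,1)$.*

Let the columns of $\tilde{\mathbf U}_a\in\mathbb R^{n\times m}$ be an orthonormal basis of the orthogonal complement of the column space of $\mathbf X_a$. Put

$$\mathbf y^*=\tilde{\mathbf U}_a^\top\mathbf y,\qquad \mathbf X_b^*=\tilde{\mathbf U}_a^\top\mathbf X_b,\qquad \mu=\mathbf X_b^*\boldsymbol\beta_b,\qquad \mathrm{SNR}=\phi\|\mu\|^2 .$$

This is the signal to noise ratio of Wang and Xu (2021). For any given $\mathbf X_a$, every $m\times p$ matrix of rank $m$ occurs as $\mathbf X_b^*$. A parameter with $\mu=0$ produces a null distribution, so only parameters with $\mu\ne0$ are counted as alternatives.

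For $1\le s\le m$, let $\mathcal L_s$ be the finite family of $s$-dimensional subspaces spanned by columns of $\mathbf X_b^*$. The signals of $s$-sparse coefficient vectors form the set

$$V_s=\bigcup_{L\in\mathcal L_s}L .$$

The unrestricted problem is the case $V_m=\mathbb R^m$. More generally, a *cone* is a closed subset of $\mathbb R^m$ that contains a nonzero vector and is stable under multiplication by nonnegative scalars.

A test is a Borel function $\varphi:\mathbb R^n\to[0,1]$. It has level $\alpha$ if $\mathrm E_{\boldsymbol\theta}\varphi\le\alpha$ under $\mathcal H_0$. A level $\alpha$ test is *unbiased against* a cone $V$ if $\mathrm E_{\boldsymbol\theta}\varphi\ge\alpha$ whenever $\mu\in V\setminus\{0\}$, and *strictly unbiased* if this inequality is always strict. It has *trivial power on* $V$ if $\mathrm E_{\boldsymbol\theta}\varphi=\alpha$ whenever $\mu\in V$. By completeness of the normal location family, trivial power on $\mathbb R^m$ means that $\varphi=\alpha$ almost everywhere.

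A *harmonic form* is a real homogeneous polynomial $H$ on $\mathbb R^m$, of degree at least one, with $\Delta H=0$.

**Theorem 1** *Suppose Assumption 1 holds, and let $V\subset V'$ be cones. The following are equivalent.*

*(i) Every harmonic form that is nonnegative on $V$ vanishes on $V'$.*

*(ii) Every level $\alpha$ test that is unbiased against $V$ has trivial power on $V'$.*

*If (i) holds, then a level $\alpha$ test whose power is not trivial on $V'$ has power below $\alpha$ at alternatives with $\mu\in V$ and arbitrarily small SNR.*

No invariance is required of the test. A harmonic form has mean zero on the unit sphere, so (i) holds for $V=V'=\mathbb R^m$. A stopping argument then moves the bias from small SNR to any prescribed value.

**Theorem 2** *Suppose Assumption 1 holds. Let $\varphi$ be a level $\alpha$ test that is not almost everywhere equal to $\alpha$. For every $\rho>0$ there is a parameter $\boldsymbol\theta$ with $\mathrm{SNR}=\rho$ and $\mathrm E_{\boldsymbol\theta}\varphi<\alpha$.*

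Theorem 1 of Wang and Xu (2021) gives this conclusion for an unbounded set of values of $\rho$. The next theorem shows that impossibility persists when the alternatives are restricted to a finite union of proper subspaces.

**Theorem 3** *Fix $\mathbf X_a$ of rank $q<n$, and let $m/2<s<m$. In each case below there is a matrix $\mathbf X_b$ satisfying Assumption 1 for which the conclusion holds for every $\alpha\in(0,1)$ and every level $\alpha$ test $\varphi$ that is unbiased against $V_s$.*

*(a) With $p\le m(14s)^d$ and $d=\lceil s/(2s-m)\rceil$, the test has trivial power on a fixed subspace $L\in\mathcal L_s$. In particular, it is not strictly unbiased.*

*(b) If $s\ge3m/4$, then with $p\le m(14s)^2$ the test has trivial power on all of $V_s$.*

*(c) If $s=m-1$, then with $p\le2m(14s)^2$ we have $\varphi=\alpha$ almost everywhere.*

The designs are built from blocks of Gauss–Hermite grids. In (a), the number of predictors is polynomial in $m$ whenever $s/m$ stays above a constant greater than $1/2$.

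*Remark 1* For $s<m$, the best subset test, which rejects when $\mathbf y^*/\|\mathbf y^*\|$ is close to $V_s$, has power tending to one uniformly on $V_s$ as $\mathrm{SNR}\to\infty$. So bias at arbitrarily large SNR can be avoided under sparsity. On the designs of Theorem 3, requiring unbiasedness lowers the power at some arbitrarily strong alternatives from nearly one to $\alpha$.

*Remark 2* The sparsity in (c) cannot be lowered. The harmonic forms of degree $k$ have dimension of order $k^{m-2}$, while vanishing on $V_s$ imposes $O(k^{s-1})$ linear conditions. For $s\le m-2$, some nonzero harmonic form therefore vanishes on $V_s$. Theorem 1 with $V'=\mathbb R^m$ then yields a nonconstant unbiased test. This is why (a) and (b) are stated in terms of power.

## 3 A strictly unbiased test

Let $\mathbf u=\mathbf y^*/\|\mathbf y^*\|$. Under $\mathcal H_0$ it has the uniform distribution $\sigma$ on the unit sphere $\mathbb S$ of $\mathbb R^m$. Our test depends on the data only through $\mathbf u$.

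### 3.1 Test statistic

For a harmonic form $H$, the expectation of $H(\mathbf u)$ has the sign of $H(\mu)$; see Lemma 1. We therefore look for a form that is positive on $V_s\setminus\{0\}$. In the designs of Theorem 3, one member of $\mathcal L_s$ strictly contains the orthogonal complement of another. In codimension at least two, excluding this configuration is enough.

**Proposition 1** *Let $\mathcal L$ be a finite family of subspaces of $\mathbb R^m$, each of codimension at least two. Suppose that*

$$\text{there are no } L,L'\in\mathcal L\text{ with }L^\perp\subsetneq L' .\tag{3}$$

*Then for every sufficiently large $k$ divisible by four, some harmonic form of degree $k$ is positive at every nonzero point of $\bigcup_{L\in\mathcal L}L$.*

Condition (3) allows $L'=L^\perp$. This case needs a separate argument, and it is what lets us reach $s=m/2$.

Now let $s<m$, and suppose that $H$ is a harmonic form of degree $k$ that is positive on $V_s\setminus\{0\}$. Scale it so that $|H|\le\min(\alpha,1-\alpha)/2$ on $\mathbb S$. For small $\delta>0$ put

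$$\mathcal T=\{v\in\mathbb S:\operatorname{dist}(v,V_s)\le\delta\}.$$

Let $P$ be the polynomial function on $\mathbb S$ of degree less than $k$ that solves

$$\int_{\mathbb S\setminus\mathcal T}PQ\,\mathrm d\sigma=\int_{\mathcal T}(1-\alpha-H)Q\,\mathrm d\sigma\quad\text{for all polynomials $Q$ of degree less than }k.\tag{4}$$

The test is

$$\varphi(\mathbf y)=\begin{cases}1,&\mathbf u\in\mathcal T,\\ \alpha+H(\mathbf u)-P(\mathbf u),&\mathbf u\notin\mathcal T.\end{cases}\tag{5}$$

It rejects outright when some $s$ predictors explain nearly all of the residual variation. The term $H$ supplies power at weak alternatives, and $P$ removes the low-order bias caused by $\mathcal T$.

### 3.2 Level and power

**Theorem 4** *Suppose Assumption 1 holds, $s\ge1$, and either*

*(a) $s\le m/2$, or*

*(b) $s\le m-2$ and $\mathcal L_s$ satisfies (3).*

*Then $H$ and $\delta$ can be chosen so that (5) is a test with $\mathrm E_{\boldsymbol\theta}\varphi=\alpha$ under $\mathcal H_0$ and, for some $c_0>0$ and every $\boldsymbol\theta$ with $\mu\in V_s$,*

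$$\mathrm E_{\boldsymbol\theta}\varphi\ \ge\ \max\Big\{\alpha+c_0\min\big(1,\mathrm{SNR}^{k/2}\big),\ \Pr\big(\chi^2_m\le\delta^2\,\mathrm{SNR}/4\big)\Big\}.\tag{6}$$

*Here $k$, $\delta$ and $c_0$ depend only on the design, $s$ and $\alpha$. For given $\mathbf X_a$, $p\ge m$ and $s\le m-2$, condition (b) holds for Lebesgue almost every $\mathbf X_b$.*

Thus the test is strictly unbiased, and its power tends to one uniformly as $\mathrm{SNR}\to\infty$. The last assertion covers almost every realization of a design drawn from a density. Theorems 2, 3(a) and 4(a) together give the threshold.

**Corollary 1** *Fix $\mathbf X_a$ of rank $q<n$, $\alpha\in(0,1)$ and $1\le s\le n-q$. A strictly unbiased level $\alpha$ test against $V_s$ exists for every $p$ and every $\mathbf X_b$ satisfying Assumption 1 if and only if $2s\le n-q$.*

## 4 Conclusions

For normal errors with unknown variance, we have shown that the nonexistence theorem of Wang and Xu (2021) is one case of a criterion valid for all cones. Over worst-case designs, strictly unbiased testing is possible exactly up to sparsity $m/2$. For almost every design it is possible at least up to $m-2$.

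The test (5) serves to prove existence. It is randomized, its degree $k$ may be very large, and we do not claim that it attains a minimax rate. We have not settled the case $s=m-1$ for typical designs, or whether the constant $3/4$ in Theorem 3(b) can be lowered towards $1/2$.

## Appendix

We use the following standard facts (Axler et al. 2001, Chapter 5). A homogeneous polynomial of degree $k$ on $\mathbb R^d$ has a unique expansion $\sum_j\|x\|^{2j}Y_{k-2j}(x)$, where $Y_l$ is harmonic and homogeneous of degree $l$. Such $Y_l$ of different degrees are orthogonal on the unit sphere, and

$$\Delta\big(\|x\|^{2j}Y_l\big)=2j(2j+2l+d-2)\|x\|^{2j-2}Y_l .\tag{7}$$

A polynomial *vanishes to order $R$* on a set if all its derivatives of order less than $R$ vanish there. The imaginary unit is written $\mathrm i$.

**Lemma 1** *Write $\sqrt\phi\,\mu=r\vartheta$ with $r\ge0$ and $\vartheta\in\mathbb S$, and let $G\sim\mathcal N_m(0,\mathbf I_m)$. The density of $\mathbf u$ with respect to $\sigma$ is*

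$$v\mapsto e^{-r^2/2}\sum_{j\ge0}\frac{r^j\,\mathrm E\|G\|^j}{j!}(\vartheta^\top v)^j .\tag{8}$$

*If $H\neq0$ is a harmonic form of degree $k$, then $\mathrm EH(\mathbf u)=\gamma_k(r)H(\vartheta)$, where $\gamma_k(0)=0$ and $\gamma_k(r)\ge c\min(1,r^k)$ for some $c>0$.*

*Proof* The vector $\mathbf u$ is distributed as the direction of $G+r\vartheta$, whose density relative to the law of $G$ is $e^{r\vartheta^\top G-r^2/2}$. Integrating out the radius gives (8).

By the mean value property, $\mathrm E[H(G)e^{r\vartheta^\top G}]=e^{r^2/2}r^kH(\vartheta)$. Comparing powers of $r$ shows that

$$\frac1{j!}\int H(v)(\vartheta^\top v)^j\,\mathrm d\sigma(v)=\frac{H(\vartheta)}{2^l\,l!\,\mathrm E\|G\|^{2k+2l}}$$

when $j=k+2l$ with $l\ge0$, and that the integral is zero for all other $j$. Hence the formula for $\mathrm EH(\mathbf u)$ holds with

$$\gamma_k(r)=r^ke^{-r^2/2}\sum_{l\ge0}\frac{(r^2/2)^l}{l!}\,\frac{\mathrm E\|G\|^{k+2l}}{\mathrm E\|G\|^{2k+2l}} .$$

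The function $\gamma_k(r)/r^k$ is positive and continuous on $[0,\infty)$. Also $\gamma_k(r)\to1$ as $r\to\infty$, because $\mathbf u\to\vartheta$ in probability. The lower bound follows. ∎

***Proof of Theorem 1*** Suppose (i) fails, and let $H$ be nonnegative on $V$ but not identically zero on $V'$. By Lemma 1, for small $\varepsilon>0$ the test $\alpha+\varepsilon H(\mathbf u)$ violates (ii).

Now assume (i). Suppose that $\varphi$ has level $\alpha$ and, for some $\rho>0$, has power at least $\alpha$ whenever $\mu\in V$ and $0<\mathrm{SNR}<\rho$. We show that its power is trivial on $V'$. This proves both (ii) and the last assertion.

Let $a\in\mathbb R^q$ be orthonormal coordinates of the projection of $\mathrm E\mathbf y$ on the column space of $\mathbf X_a$. For each $\boldsymbol\beta_b$, the vector $a$ ranges over all of $\mathbb R^q$. Put $t=\phi^{-1}$ and $\Pi(a,\mu,t)=\mathrm E_{\boldsymbol\theta}\varphi-\alpha$. As a Gaussian convolution of a bounded function, $\Pi$ is smooth, is entire in $\mu$, and solves the heat equation

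$$\Delta_\mu\Pi=(2\partial_t-\Delta_a)\Pi .$$

The level condition gives $\Pi(a,0,t)\le0$. Letting $\mu\to0$ in $V$ gives $\Pi(a,0,t)=0$.

Expand $\Pi=\sum_k\Pi_k$ in homogeneous polynomials of $\mu$, and write $\Pi_k=\sum_j\|\mu\|^{2j}h_{k,j}$. Here $h_{k,j}$ is harmonic and homogeneous of degree $k-2j$ in $\mu$, with coefficients smooth in $(a,t)$. The heat equation, (7) and uniqueness of the expansion give

$$2j(2k-2j+m-2)\,h_{k,j}=(2\partial_t-\Delta_a)h_{k-2,j-1},\qquad1\le j\le k/2 .\tag{9}$$

The constant on the left is positive.

We prove by induction on $k$ that every $h_{k,j}$ vanishes for all $\mu\in V'$ and all $(a,t)$. The case $k=0$ was shown above. Let $k\ge1$. For $j\ge1$ the claim follows from (9). Hence, for $\mu\in V$,

$$h_{k,0}(a,\mu,t)=\lim_{r\downarrow0}r^{-k}\,\Pi(a,r\mu,t)\ge0 .$$

By (i), $h_{k,0}(a,\cdot,t)$ vanishes on $V'$. This completes the induction, so $\Pi=0$ whenever $\mu\in V'$. ∎

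***Proof of Theorem 2*** Keep the notation of the last proof, and suppose that $\Pi\ge0$ whenever $\|\mu\|^2=\rho t$. Fix $(a,\mu,t)$ with $\|\mu\|^2<\rho t$. Let $(B'_\tau,B_\tau)$ be a standard Brownian motion in $\mathbb R^q\times\mathbb R^m$ started at $(a,\mu)$.

The function $\|B_\tau\|^2-\rho(t-\tau)$ is negative at $\tau=0$ and almost surely positive at $\tau=t$. Its first zero $\tau_0$ therefore satisfies $\tau_0<t$ almost surely. The strong Markov property gives

$$\Pi(a,\mu,t)=\mathrm E\,\Pi(B'_{\tau_0},B_{\tau_0},t-\tau_0)\ge0 .$$

So the power is at least $\alpha$ whenever $\mathrm{SNR}<\rho$. Theorem 1 with $V=V'=\mathbb R^m$ forces $\varphi=\alpha$ almost everywhere, a contradiction. ∎

The next lemma uses finitely many moment conditions to control harmonic forms of all degrees.

**Lemma 2** *Let $L\subset\mathbb R^m$ be a subspace of dimension $s$, with $2\le s<m$. Let $W$ be a random vector in $L$ whose support contains $0$, and whose moments up to order $25s$ equal those of a standard normal vector $G$ in $L$. Let $C$ be the closure of the set of real multiples of points in the support of $W$, and put*

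$$V^\circ=L\cup(C+L^\perp).$$

*Then every harmonic form that is nonnegative on $V^\circ$ vanishes on $V^\circ$.*

*Proof* Let $H$ be such a form, of degree $k$. Since $V^\circ=-V^\circ$, we may assume that $k$ is even. Let $g\ge0$ be the restriction of $H$ to $L$, and let $G'$ be an independent standard normal vector in $L^\perp$. For $x\in L$ put $\Psi(x)=\mathrm EH(x+G')$. Then $\Psi\ge0$ on $C$. Since $\Delta_{L^\perp}H=-\Delta_LH$,

$$\Psi(x)=\sum_j\frac{(-\Delta_L)^jg(x)}{2^jj!}=\mathrm Eg(x+\mathrm iG)=(-1)^{k/2}e^{\|x\|^2/2}\,\mathrm E\big[g(G)\cos(x^\top G)\big].\tag{10}$$

The last step uses $g(x+\mathrm iG)=\mathrm i^kg(G-\mathrm ix)$, the evenness of $g$, and the identity $\mathrm Eg(G+v)=e^{-v^\top v/2}\mathrm E[g(G)e^{v^\top G}]$ at $v=-\mathrm ix$.

If $g=0$, then $\Psi=0$. For $x\in C$, the nonnegative polynomial $H(x+\cdot)$ on $L^\perp$ then has Gaussian mean zero, so it vanishes, and the lemma follows.

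Suppose instead that $g\neq0$. Since $\Psi(0)\ge0$, formula (10) shows that $k/2$ is even and $\Psi(0)>0$. We derive a contradiction in two cases.

*Case $k\le25s$.* Moment matching and the mean value property give

$$\mathrm E\Psi(W)=\mathrm E\Psi(G)=\mathrm EH(G+G')=0 .$$

This is impossible, because $\Psi$ is nonnegative on the support of $W$ and positive at its point $0$.

*Case $k>25s$.* Let $Z$ be independent of $W$ and $G$, with density proportional to $g(x)e^{-\|x\|^2/2}$ on $L$. By homogeneity, $\|Z\|^2\sim\chi^2_{k+s}$. Put $\lambda=2s/k$. By (10), $\mathrm E\cos(x^\top Z)\ge0$ for $x\in C$, so

$$\mathrm E\big[\|W\|^2\cos(\sqrt\lambda\,W^\top Z)\big]\ge0 .\tag{11}$$

On the other hand, $\mathrm E[\|G\|^2\cos(v^\top G)]=(s-\|v\|^2)e^{-\|v\|^2/2}$ for $v\in L$. Therefore

$$\mathrm E\big[\|G\|^2\cos(\sqrt\lambda\,G^\top Z)\big]=(s-\lambda k)(1+\lambda)^{-(k+s+2)/2}\le-se^{-2s},\tag{12}$$

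where we used $1+\lambda\le e^\lambda$ and $k+s+2\le2k$.

To compare (11) and (12), let $T=12s$. The function $\cos x$ differs from its Taylor polynomial of degree $2T-2$ by at most $x^{2T}/(2T)!$. Since $2T+2\le25s$, moment matching gives, for each $v\in L$,

$$\Big|\mathrm E\|W\|^2\cos(v^\top W)-\mathrm E\|G\|^2\cos(v^\top G)\Big|\le\frac{2\,\mathrm E[\|G\|^2(v^\top G)^{2T}]}{(2T)!}=\frac{2(s+2T)(\|v\|^2/2)^T}{T!}.$$

Set $v=\sqrt\lambda Z$, and use $\mathrm E\|Z\|^{2T}\le(k+s+2T)^T\le(2k)^T$ and $T!\ge(T/e)^T$. The left sides of (11) and (12) then differ by at most

$$50s\,(e/6)^{12s}<50s\,e^{-9s}<se^{-2s}.$$

This contradicts (11) and (12). ∎

***Proof of Theorem 3*** Let $N$ be the odd number in $\{13s,13s+1\}$. Gauss–Hermite quadrature gives a probability law $\Lambda$, with positive mass at each of the $N$ zeros of the $N$th Hermite polynomial, whose moments up to order $2N-1\ge25s$ are those of $\mathcal N(0,1)$ (Szegő 1975, Section 3.4). Since $N$ is odd, $0$ is one of these nodes. Moment matching by quadrature is a familiar tool in lower bounds; see, e.g., Wu and Yang (2020).

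Given a partition of $\{1,\dots,m\}$ into blocks, take as columns of $\mathbf X_b^*$ all nonzero vectors that are supported in one block and whose entries are nodes of $\Lambda$. A nonzero multiple of each coordinate vector is among them, so the rank is $m$. If the blocks have size at most $d$, then $p\le m(14s)^d$.

(a) Split $\{1,\dots,s\}$ into $2s-m$ blocks of size at most $d=\lceil s/(2s-m)\rceil$, and let the other $m-s$ indices be singletons. Let $L\in\mathcal L_s$ be the span of the first $s$ coordinate vectors, and let $W$ have independent coordinates with law $\Lambda$.

Every point of $C$ is a combination of at most $2s-m$ columns, one from each block, and $L^\perp$ is spanned by $m-s$ columns. Hence $V^\circ\subset V_s$. Apply Lemma 2, and then Theorem 1 with $V=V'=V^\circ$.

(b) Use $\lfloor m/2\rfloor$ blocks of size two, and a singleton if $m$ is odd. Put $c=m-s$, so that $\lfloor m/2\rfloor\ge2c$. Any $L\in\mathcal L_s$ is the direct sum of its intersections with the coordinate subspaces of the blocks. It has codimension $c$, so it contains the coordinate planes of at least $c$ blocks of size two.

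Choose $c$ of these planes. Let $W$ have independent coordinates with law $\Lambda$ in them, and an independent standard normal component in their orthogonal complement in $L$. A point of $C+L^\perp$ needs at most one column for each chosen plane and one for each remaining coordinate. The total is $c+(m-2c)=s$, so $V^\circ\subset V_s$.

By Lemma 2, a harmonic form that is nonnegative on $V_s$ vanishes on $L$. As $L$ was arbitrary, Theorem 1 applies with $V=V'=V_s$.

(c) Here $m\ge3$, the design in (a) has $d=2$, and $L$ is a hyperplane. Adjoin a rotated copy of this design, chosen so that the image $L'$ of $L$ meets $L$ at an angle that is an irrational multiple of $\pi$. By Lemma 2, a harmonic form that is nonnegative on $V_s$ vanishes on $L\cup L'$. A harmonic function vanishing on two such hyperplanes is zero, by Schwarz reflection (Fernández-Bertolin et al. 2017, Theorem A). Apply Theorem 1 with $V=V_s$ and $V'=\mathbb R^m$. ∎

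We turn to Proposition 1. Call a subspace $K$ *admissible for* a subspace $L$ if $K^\perp$ has dimension at least two and is contained in neither $L$ nor $L^\perp$. This notion is unchanged when $L$ is replaced by $L^\perp$. For a real skew-symmetric matrix $A$, put $\Omega_Af(v)=(Av)^\top\nabla f(v)$. This operator generates rotations, so it commutes with $\Delta$ and preserves degrees of homogeneity.

**Lemma 3** *Let $K_1,\dots,K_N$ be admissible for $L$, and let $R\ge1$ be an integer. Put $e_i=2\cdot3^{i-1}R$ and $J=\sum_ie_i$. There are real skew-symmetric matrices $A_i$ with $A_iL\not\subset L$, and an operator $D$, such that:*

*(i) $D$ equals $\Omega_{A_1}^{e_1}\cdots\Omega_{A_N}^{e_N}$ plus a real linear combination of products of fewer than $J$ of the $\Omega_{A_i}$;*

*(ii) for every polynomial $f$, the polynomial $Df$ vanishes to order $R$ on each $K_i$.*

*For $N=0$, $D$ is the identity.*

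*Proof* A real vector space is not the union of two proper subspaces. So there is a unit vector $a_i\in K_i^\perp$ outside $L\cup L^\perp$. Choose a unit vector $b_i\in K_i^\perp$ orthogonal to $a_i$, and put $A_i=b_ia_i^\top-a_ib_i^\top$.

Some $x\in L$ has $a_i^\top x\ne0$. Then $A_ix$ and $A_i^2x$ span the plane of $a_i$ and $b_i$. Since $a_i\notin L$, this shows that $A_iL\not\subset L$.

Define

$$D_i=\prod_{l=0}^{e_i/2-1}\big(\Omega_{A_i}^2+l^2\big),\qquad D=D_1\cdots D_N .$$

Property (i) is clear. For (ii), let $w=(a_i+\mathrm ib_i)^\top v$. Expand a polynomial in monomials $w^j\bar w^{j'}$, with coefficients depending on the coordinates orthogonal to $a_i$ and $b_i$. The operator $\Omega_{A_i}$ multiplies such a term by $\mathrm i(j-j')$. Hence $D_i$ multiplies each term by a constant, and annihilates those with $j+j'<e_i/2$.

Every polynomial in the range of $D_i$ therefore vanishes to order $e_i/2$ on $\{w=0\}\supset K_i$. The operator $D_1\cdots D_{i-1}$ has order $e_i/2-R$, which gives (ii). ∎

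**Lemma 4** *Let $L\ne\{0\}$ have codimension at least two, let $K_1,\dots,K_N$ be admissible for $L$, and put $J=3^N-1$. There is a product $F$ of $J$ nonzero complex-valued linear forms on $L$ with the following property.*

*For every real homogeneous polynomial $h$ on $L$, some real homogeneous harmonic polynomial of degree $2J+\deg h$ on $\mathbb R^m$ equals $|F|^2h$ on $L$ and vanishes on each $K_i$. If $h$ is orthogonal, on the unit sphere of $L$, to all polynomials of degree at most $2J$, this polynomial can be taken to vanish on $L^\perp$ as well.*

*Proof* Take $D$ from Lemma 3 with $R=1$. Write $v=x+z$ with $x\in L$ and $z\in L^\perp$. By avoiding finitely many proper subspaces of $L^\perp$, choose a unit vector $\nu_1\in L^\perp$ such that each form $x\mapsto\nu_1^\top A_ix$ is nonzero on $L$. Choose a unit vector $\nu_2\in L^\perp$ orthogonal to $\nu_1$, and put

$$\omega=\nu_1+\mathrm i\nu_2,\qquad F(x)=\prod_i(\omega^\top A_ix)^{e_i}.$$

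Since $\omega^\top\omega=0$, the polynomial $(\omega^\top z)^J$ is harmonic.

Expand $g=\bar Fh$ as a sum of terms $\|x\|^{2r}Y_l(x)$, with $Y_l$ harmonic on $L$ and $2r+l=\deg g$. To each term associate

$$Y_l(x)\,(\omega^\top z)^J\sum_{j=0}^rc_j\|x\|^{2(r-j)}\|z\|^{2j},$$

where $c_0=1$ and

$$(j+1)(2j+2J+\dim L^\perp)\,c_{j+1}=-(r-j)(2r-2j+2l+\dim L-2)\,c_j .$$

By (7), applied in $x$ and in $z$, this polynomial is harmonic. The sum $f$ of these polynomials is homogeneous of degree $2J+\deg h$, and $f-g(x)(\omega^\top z)^J$ vanishes to order $J+2$ on $L$.

The operator $D$ has order $J$. When $Df$ is evaluated on $L$, the only surviving terms are those in which each of the $J$ derivatives removes one factor $\omega^\top z$. By Lemma 3(i),

$$Df=J!\,Fg=J!\,|F|^2h\quad\text{on }L .$$

Together with Lemma 3(ii), this shows that $\operatorname{Re}(Df)/J!$ has the first property.

Under the orthogonality condition, $g$ is orthogonal to all polynomials of degree at most $J$. Then $Y_l=0$ for $l\le J$, so $f$ vanishes to order $J+1$ on $L^\perp$. Hence $Df=0$ on $L^\perp$. ∎

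**Lemma 5** *Let $L$ and $L^\perp$ both have dimension at least two, and let $K_1,\dots,K_N$ be admissible for $L$. Let $F$ and $F'$ be given by Lemma 4 for $L$ and $L^\perp$, respectively. For every sufficiently large $k$ divisible by four, there are a harmonic form $H$ of degree $k$ and $\varepsilon>0$ such that*

$$H\ge\varepsilon|F|^2\ \text{ on }L\cap\mathbb S,\qquad H\ge\varepsilon|F'|^2\ \text{ on }L^\perp\cap\mathbb S,\qquad H=0\ \text{ on each }K_i .$$

*Proof* We construct a form that is asymptotically nonnegative on both subspaces, and then correct it with Lemma 4.

*Step 1: a preliminary form.* Let $J=3^N-1$. The zero set $\mathcal Z$ of $F$ is a finite, possibly empty, union of proper subspaces of $L$. The same holds for $F'$ in $L^\perp$. All these subspaces are admissible for $L$. Add them to $K_1,\dots,K_N$ and apply Lemma 3 with $R=2J+1$. Denote the resulting objects by $\tilde D,\tilde A_i,\tilde e_i,\tilde J$.

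Let $\xi$ and $\eta$ be independent and uniform on the unit spheres of $L$ and $L^\perp$, and put $\zeta=\xi+\mathrm i\eta$. Define

$$B_k(v)=(-1)^{\tilde J/2}\,k^{-\tilde J}\,\tilde D\,\mathrm E(\zeta^\top v)^k .$$

We have $\zeta^\top\zeta=0$, and $\bar\zeta$ has the law of $\zeta$. So $B_k$ is a harmonic form of degree $k$. It vanishes on each $K_i$.

*Step 2: its limit on $L$.* By the chain rule there are polynomials $d_j(\zeta,v)$ such that, for every polynomial $f$ of one variable,

$$\tilde D\big[f(\zeta^\top v)\big]=\sum_{j=0}^{\tilde J}d_j(\zeta,v)f^{(j)}(\zeta^\top v),\qquad d_{\tilde J}(\zeta,v)=\prod_i(\zeta^\top\tilde A_iv)^{\tilde e_i}.$$

Taking $f(t)=t^j$ and using induction on $j$, Lemma 3(ii) shows that each $d_j(\zeta,\cdot)$ vanishes to order $2J+1$ on $\mathcal Z$. If $\mathcal Z$ is nonempty, then $|F(x)|$ is at least a positive constant times $\operatorname{dist}(x,\mathcal Z)^J$. Hence $d_j(\zeta,x)/|F(x)|^2$, set to zero on $\mathcal Z$, is a continuous function of $(\xi,\eta,x)$ for $x\in L\cap\mathbb S$. Quotients by $|F|^2$ are understood in this sense below. We have

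$$\frac{B_k(x)}{|F(x)|^2}=(-1)^{\tilde J/2}\sum_{j=0}^{\tilde J}\frac{k!}{(k-j)!\,k^{\tilde J}}\ \mathrm E\Big[\frac{d_j(\zeta,x)}{|F(x)|^2}\,(\xi^\top x)^{k-j}\Big].\tag{13}$$

Put $\kappa_k=\mathrm E|\xi^\top x|^k$, which does not depend on $x\in L\cap\mathbb S$. As $k\to\infty$, the law of $\xi$ reweighted by $|\xi^\top x|^k/\kappa_k$ concentrates at $\pm x$, uniformly in $x$. In particular, $\kappa_{k-j}/\kappa_k\to1$ for fixed $j$. So the terms of (13) with $j<\tilde J$ are $O(\kappa_k/k)$.

In the last term, $k-\tilde J$ is even. At $\xi=\pm x$, skew-symmetry gives $\zeta^\top\tilde A_ix=\mathrm i\,\eta^\top\tilde A_ix$. By uniform continuity,

$$\frac{B_k(x)}{\kappa_k|F(x)|^2}\longrightarrow\Gamma(x):=\frac{\mathrm E\prod_i(\eta^\top\tilde A_ix)^{\tilde e_i}}{|F(x)|^2}\quad\text{uniformly on }L\cap\mathbb S .\tag{14}$$

The function $\Gamma$ is continuous and even. It is nonnegative because the $\tilde e_i$ are even. It is positive whenever $F(x)\ne0$ and no $\tilde A_ix$ lies in $L$, hence almost everywhere on $L\cap\mathbb S$.

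*Step 3: correction.* Let $\mathcal U$ be the linear span of the real spherical harmonics on $L\cap\mathbb S$ of degree greater than $2J$. We claim that $\Gamma+h>0$ everywhere on $L\cap\mathbb S$ for some $h\in\mathcal U$.

Otherwise, the Hahn–Banach theorem separates $\Gamma+\mathcal U$ from the open convex cone of positive continuous functions. This gives a nonzero finite nonnegative measure $\nu$ that annihilates $\mathcal U$ and satisfies $\int\Gamma\,\mathrm d\nu\le0$. The spherical harmonic expansion of $\nu$ is finite, so $\nu$ has a polynomial density. Then $\int\Gamma\,\mathrm d\nu>0$, a contradiction.

Since $\Gamma$ is even, we may replace $h$ by its even part. For large even $k$, the function $h$ is then the restriction of a homogeneous polynomial of degree $k-2J$. Lemma 4 gives a harmonic form $M_k$ of degree $k$ that equals $|F|^2h$ on $L\cap\mathbb S$ and vanishes on $L^\perp$ and on each $K_i$. By (14),

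$$B_k+\kappa_kM_k=\kappa_k|F|^2\big(\Gamma+h+o(1)\big)\quad\text{uniformly on }L\cap\mathbb S .$$

When four divides $k$, we have $\mathrm E(\zeta^\top v)^k=\mathrm E\big((\eta+\mathrm i\xi)^\top v\big)^k$. Also $\tilde A_iL^\perp\not\subset L^\perp$, by skew-symmetry. So the argument applies to the same $B_k$ with $L$ and $L^\perp$ interchanged. It gives a correction $\kappa_k'M_k'$ that vanishes on $L$ and on each $K_i$. For large $k$, the form $H=B_k+\kappa_kM_k+\kappa'_kM'_k$ has the required properties. ∎

***Proof of Proposition 1*** We use induction on the largest dimension of a member of $\mathcal L$. If it is zero, there is nothing to prove. Otherwise discard the members that are contained in other members, and let $V$ be the union.

Fix $L\in\mathcal L$. Every member $K$ other than $L$ and $L^\perp$ is admissible for $L$. Indeed, $K^\perp\subset L^\perp$ would give $L\subset K$, and $K^\perp\subset L$ would give $L^\perp\subsetneq K$, contrary to (3).

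If $L^\perp\notin\mathcal L$, apply Lemma 4 to these members with $h=\|x\|^{k-2J}$. If $L^\perp\in\mathcal L$, apply Lemma 5. In either case, for all large $k$ divisible by four, we obtain a harmonic form $H_L$ of degree $k$ that is nonnegative on $V$. Its zeros in $L$ lie in finitely many proper subspaces of $L$ that do not depend on $k$.

Let $\mathcal L'$ collect these proper subspaces over all $L$, and let $V'$ be their union. Then $H_1=\sum_LH_L$ is nonnegative on $V$ and positive on $V\setminus V'$.

The family $\mathcal L'$ satisfies (3), because $K\subset L$, $K'\subset L'$ and $K^\perp\subsetneq K'$ together imply $L^\perp\subsetneq L'$. By induction, for all large $k$ divisible by four, some harmonic form $H_2$ of degree $k$ is positive on $V'\setminus\{0\}$.

The set $\{v\in V\cap\mathbb S:H_2(v)\le0\}$ is compact, and $H_1$ is positive on it. Hence $H_1+\varepsilon H_2$ is positive on $V\setminus\{0\}$ for small $\varepsilon>0$. ∎

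***Proof of Theorem 4*** We first find a harmonic form that is positive on $V_s\setminus\{0\}$. Under (b), Proposition 1 provides one. Under (a) with $m\ge3$, we have $s\le m-2$ and $\dim L^\perp\ge\dim L'$ for all $L,L'\in\mathcal L_s$, so (b) holds.

There remains the case $m=2$, $s=1$. Here $V_1$ is a finite union of lines, with angles $t_j$, say. Dirichlet's simultaneous approximation theorem gives an integer $l\ge1$ with $\cos(2lt_j)>0$ for all $j$. Take $H(v)=\operatorname{Re}(v_1+\mathrm iv_2)^{2l}$.

Scale $H$ as in Section 3.1. Since $s<m$, we have $\sigma(\mathcal T)\to0$ as $\delta\to0$. In an $L^2(\sigma)$-orthonormal basis, the matrix of the system (4) tends to the identity and its right side is $O(\sigma(\mathcal T))$. So for small $\delta$ the solution $P$ exists, $\sup_{\mathbb S}|P|=O(\sigma(\mathcal T))$, and (5) takes values in $[0,1]$.

Write $\varphi=\alpha+H(\mathbf u)+\psi(\mathbf u)$, where

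$$\psi=(1-\alpha-H)\mathbf 1_{\mathcal T}-P\,\mathbf 1_{\mathbb S\setminus\mathcal T}.$$

By (4), $\psi$ is orthogonal to all polynomials of degree less than $k$. In particular, $\mathrm E_{\boldsymbol\theta}\varphi=\alpha$ when $\mu=0$.

Now let $\sqrt\phi\,\mu=r\vartheta$ with $r>0$ and $\vartheta\in V_s\cap\mathbb S$. For $r\le1$, orthogonality and (8) give

$$|\mathrm E\psi(\mathbf u)|\le r^k\,\mathrm Ee^{\|G\|}\int|\psi|\,\mathrm d\sigma=O(\sigma(\mathcal T))\,r^k .$$

For $r\ge1$ we use $\psi\ge-\sup_{\mathbb S}|P|$. With Lemma 1, these bounds give

$$\mathrm E_{\boldsymbol\theta}\varphi-\alpha\ge\Big(c\min_{V_s\cap\mathbb S}H-O(\sigma(\mathcal T))\Big)\min(1,r^k),$$

uniformly in $r$ and $\vartheta$. Since $r^2=\mathrm{SNR}$, a small $\delta$ yields the first bound in (6).

For the second bound, represent $\mathbf u$ as the direction of $r\vartheta+G$. Then $\|\mathbf u-\vartheta\|\le2\|G\|/r$, so $\varphi=1$ whenever $\|G\|^2\le\delta^2r^2/4$.

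Finally, let $s\le m-2$. For almost every $\mathbf X_b^*$, any $s$ columns are linearly independent. For an index set $S$ of size $s$, let $Q_S$ be the projection on the orthogonal complement of the corresponding columns. If (3) fails, then $\operatorname{tr}(Q_SQ_{S'})=0$ for some $S$ and $S'$.

This trace is a rational function of $\mathbf X_b^*$. It equals $m-s$ when all columns lie in general position in one $s$-dimensional subspace, so it is not identically zero. Its zero set is therefore Lebesgue null. There are finitely many pairs $(S,S')$, and $\mathbf X_b\mapsto\mathbf X_b^*$ is a linear surjection. Hence (b) holds for almost every $\mathbf X_b$. ∎
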